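# Separating EM from GD in Two-Component Mixtures with Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation-maximization (EM) algorithm and gradient descent (GD) behave differently when a mixture component has almost no weight. Zhang, Poupart and Trimponias proved that mixtures of two Bernoullis have *one-cluster* regions that trap GD, although EM leaves them exponentially fast. We give a simpler proof. By Jensen's inequality, the factor by which EM multiplies the small weight never decreases, and a computation on two features does the rest. The proof uses no formula for the EM map of a mixture, and it applies to any binary data with one correlated pair of features. We also give a short proof of their almost-sure escape theorem for two features, and extend almost-sure escape to any number of features.

## 1 INTRODUCTION

The EM algorithm [1] is the usual method for fitting mixture models. It never increases the loss, but this does not tell us whether all the components end up being used. For Gaussian mixtures, global convergence is known for two balanced components [2, 3] and, more recently, for univariate mixtures with free weights [4]. Bernoulli mixtures have been studied under separation assumptions [5] and through the geometry of the model boundary [6].

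Zhang, Poupart and Trimponias [7] compared EM with projected GD near the regions where one of two components has weight zero. Their main theorem for Bernoulli mixtures [7, Theorem 4.7] says that some of these regions trap GD, while EM escapes them exponentially fast. Their proof, which is the only one we know, computes the EM map in closed form. It then studies the map on two invariant cones and on the boundaries of those cones.

We replace that analysis with one classical inequality. For Bernoulli components it is an instance of the Baum–Eagon inequality [8], and for Gaussian components it is the ascent property of mean shift [9]. We prove it in full by the Jensen argument familiar from [1]. The function it increases is, up to an additive constant, Lindsay's gradient function [10], which is also central in [4]. Our contribution is to see that this inequality makes the cone analysis unnecessary. We keep two ideas from [7]: the criterion for trapping GD, and the perturbation of a point on a coordinate axis.

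Section 2 fixes the setting and Section 3 lists the results. The main theorem is proved completely in Section 4. Section 5 treats random initialization, and Section 6 concludes. The appendices contain two extensions, on which the proofs in the main text do not depend.

## 2 BACKGROUND AND NOTATIONS

We fit $p=\pi_1f_{\boldsymbol\mu_1}+\pi_2f_{\boldsymbol\mu_2}$, with $\pi_2=1-\pi_1$, to a distribution $p^*$. The loss is $\ell=-\mathbb E[\log p(\mathbf x)]$. Unmarked expectations are over $p^*$, and $\bar{\mathbf x}=\mathbb E[\mathbf x]$. A parameter point is written $(\pi_1,\boldsymbol\mu_1,\boldsymbol\mu_2)$. The orders $\succeq$ and $\succ$ are coordinatewise.

**Gaussian mixtures.** Here $f_{\boldsymbol\mu}=\mathcal N(\boldsymbol\mu,I)$, with $\boldsymbol\mu\in\Omega:=\mathbb R^D$.

**Bernoulli mixtures.** Here $f_{\boldsymbol\mu}(\mathbf x)=\prod_i\mu_i^{x_i}(1-\mu_i)^{1-x_i}$ on $\{0,1\}^D$, with $\boldsymbol\mu\in[0,1]^D$. We put $\Omega:=(0,1)^D$, assume $\bar{\mathbf x}\in\Omega$, and write
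$$S_i=\bar x_i(1-\bar x_i),\qquad \sigma_{ij}=\operatorname{Cov}(x_i,x_j).$$
If $p^*=\pi_1^*f_{\boldsymbol\mu_1^*}+\pi_2^*f_{\boldsymbol\mu_2^*}$, conditioning on the component gives
$$\sigma_{ij}=\pi_1^*\pi_2^*(\mu^*_{1i}-\mu^*_{2i})(\mu^*_{1j}-\mu^*_{2j})\qquad(i\ne j).\tag{2.1}$$

### 2.1 EM algorithm

With $Z_c=\mathbb E[f_{\boldsymbol\mu_c}/p]$, one EM step is
$$\pi_c\leftarrow\pi_cZ_c,\qquad \boldsymbol\mu_c\leftarrow Z_c^{-1}\,\mathbb E[\mathbf x\,f_{\boldsymbol\mu_c}/p].\tag{2.2}$$

### 2.2 Gradient descent

GD takes a step of size $\alpha$ and projects onto the feasible set. Since $\partial\ell/\partial\pi_c=-Z_c$, the step for Bernoulli mixtures is
$$\pi_1\leftarrow\Big[\pi_1+\frac\alpha2(Z_1-Z_2)\Big]_0^1,\qquad \boldsymbol\mu_c\leftarrow\Big[\boldsymbol\mu_c+\alpha\pi_c\,\mathbb E\frac{\nabla_{\boldsymbol\mu_c} f_{\boldsymbol\mu_c}}{p}\Big]_0^1,\tag{2.3}$$
where $[\cdot]_0^1$ clips each coordinate to $[0,1]$.

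### 2.3 One-cluster regions

A *one-cluster region* is a set of parameter points at which one weight, say $\pi_1$, is zero. It *traps* an algorithm if, from every point of some feasible neighborhood, the iterates converge to a point of the region.

At $\pi_1=0$, one EM step sets $\boldsymbol\mu_2=\bar{\mathbf x}$. Accordingly, define
$$\gamma_{\boldsymbol\mu}=\frac{f_{\boldsymbol\mu}}{f_{\bar{\mathbf x}}},\qquad Z(\boldsymbol\mu)=\mathbb E[\gamma_{\boldsymbol\mu}],\qquad q_{\boldsymbol\mu}=\frac{p^*\gamma_{\boldsymbol\mu}}{Z(\boldsymbol\mu)},\qquad M(\boldsymbol\mu)=\mathbb E_{q_{\boldsymbol\mu}}[\mathbf x].$$
Both $Z$ and $M$ are continuous on $\Omega$. Also $M(\Omega)\subseteq\Omega$, because $q_{\boldsymbol\mu}$ has the same support as $p^*$. To leading order in $\pi_1$, the update (2.2) is
$$\pi_1\leftarrow Z(\boldsymbol\mu_1)\,\pi_1,\qquad\boldsymbol\mu_1\leftarrow M(\boldsymbol\mu_1),\qquad\boldsymbol\mu_2=\bar{\mathbf x}.\tag{2.4}$$

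The escape theorems of [7] are proved for this iteration, and we use the same convention. EM *escapes exponentially fast* from $\boldsymbol\mu$ if (2.4), started at $\boldsymbol\mu_1=\boldsymbol\mu$, satisfies $\pi_1^{(t)}\ge c\rho^t\pi_1^{(0)}$ for some $c>0$, some $\rho>1$ and all $t$. Appendix A transfers our Bernoulli results to the exact update (2.2).

## 3 MAIN CONTRIBUTIONS

Our first result is the main theorem of [7], under a weaker hypothesis.

**Result 3.1.** *If two binary features are correlated, then a nonempty open set of means $\boldsymbol\mu_1$ gives a one-cluster region that traps GD and that EM escapes exponentially fast.*

The formal statement is Theorem 4.2. The proof in [7] uses closed forms for $Z$ and $M$ (the latter derived in their Appendix A.1), followed by their Theorem 4.4, Lemma 4.1, Corollary 4.1 and Lemma 4.2. We replace all of these with Lemma 4.1 below and two covariance identities.

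Our second result concerns the theorem with the longest proof in [7].

**Result 3.2.** *For a mixture of two Bernoullis with two correlated features, EM reaches the positive regions of [7] at a linear rate, and escapes, from almost every $\boldsymbol\mu_1$.*

This is [7, Theorem 4.5]. Its original proof combines a perturbed eigenvector expansion with a study of two contour curves. Our proof, in Theorem 5.1, uses the mean value theorem in log-odds coordinates. Appendix B proves almost-sure escape for every $D\ge2$, which was left open in [7, Appendix B].

## 4 ANALYSIS NEAR ONE-CLUSTER REGIONS

### 4.1 EM as an ascent method

It is shown in [7, Theorem 4.6] that a sufficiently short step in the EM direction increases $Z$. In fact the full step does.

**Lemma 4.1 (ascent).** *For $\boldsymbol\mu\in\Omega$, we have $Z(M(\boldsymbol\mu))>Z(\boldsymbol\mu)$ unless $M(\boldsymbol\mu)=\boldsymbol\mu$. Hence, if $Z(M^n(\boldsymbol\mu))>1$ for some $n\geq0$, EM escapes exponentially fast from $\boldsymbol\mu$.*

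*Proof.* Let $\boldsymbol\nu=M(\boldsymbol\mu)$. The function $\log(f_{\boldsymbol\nu}/f_{\boldsymbol\mu})$ is affine in $\mathbf x$, and both $q_{\boldsymbol\mu}$ and $f_{\boldsymbol\nu}$ have mean $\boldsymbol\nu$. By Jensen's inequality,
$$\log\frac{Z(\boldsymbol\nu)}{Z(\boldsymbol\mu)}=\log\mathbb E_{q_{\boldsymbol\mu}}\frac{f_{\boldsymbol\nu}}{f_{\boldsymbol\mu}}\ \ge\ \mathbb E_{q_{\boldsymbol\mu}}\log\frac{f_{\boldsymbol\nu}}{f_{\boldsymbol\mu}}=\mathrm{KL}(f_{\boldsymbol\nu}\,\|\,f_{\boldsymbol\mu}).\tag{4.1}$$
The right side is positive unless $\boldsymbol\nu=\boldsymbol\mu$. So from step $n$ on, (2.4) multiplies $\pi_1$ by at least $Z(M^n(\boldsymbol\mu))$ each time. ∎

### 4.2 Mixture of two Gaussians

The lemma reduces [7, Theorem 4.1] to the first step of its original proof.

**Theorem 4.1.** *Let $p^*=\pi_1^*\mathcal N(\boldsymbol\mu_1^*,I)+\pi_2^*\mathcal N(\boldsymbol\mu_2^*,I)$ with $\pi_1^*\in(0,1)$, and let $\mathbf b=\boldsymbol\mu-\bar{\mathbf x}$. If $\mathbf b^T(\boldsymbol\mu_1^*-\boldsymbol\mu_2^*)\ne0$, EM escapes exponentially fast from $\boldsymbol\mu$.*

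*Proof.* Integrating $\gamma_{\boldsymbol\mu}=e^{\mathbf b^T(\mathbf x-\bar{\mathbf x})-\|\mathbf b\|^2/2}$ gives $Z(\boldsymbol\mu)=\sum_c\pi_c^*e^{\mathbf b^T(\boldsymbol\mu_c^*-\bar{\mathbf x})}$. The two exponents are distinct and have weighted mean zero. So $Z(\boldsymbol\mu)>1$ by strict convexity, and Lemma 4.1 applies. ∎

### 4.3 Attractive one-cluster regions for GD

From here on the components are Bernoulli. The following criterion is [7, Proposition 4.1]. We prove it with an explicit step size.

**Proposition 4.1.** *Let $U\subseteq\Omega$ be open, with $Z<1$ on $U$. If $0<\alpha<\min_iS_i$, the region $\{0\}\times U\times\{\bar{\mathbf x}\}$ traps GD.*

*Proof.* Fix $\boldsymbol\mu\in U$. At $(0,\boldsymbol\mu,\bar{\mathbf x})$ we have $Z_1=Z(\boldsymbol\mu)<1=Z_2$. Choose open boxes $V\subseteq U$ around $\boldsymbol\mu$ and $W\subseteq\Omega$ around $\bar{\mathbf x}$ such that, on $F=\{0\}\times V\times W$, we have $Z_1<Z_2$ and $\mu_{2i}(1-\mu_{2i})>\alpha$ for all $i$.

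On $F$, the step (2.3) keeps $\pi_1=0$, fixes $\boldsymbol\mu_1$, and multiplies $\mu_{2i}-\bar x_i$ by
$$1-\frac{\alpha}{\mu_{2i}(1-\mu_{2i})}\in(0,\,1-4\alpha].$$
So GD stays in $F$ and converges to $(0,\boldsymbol\mu_1,\bar{\mathbf x})$. At the fixed point $(0,\boldsymbol\mu,\bar{\mathbf x})$, the updated weight is negative before clipping. By continuity, every nearby feasible point lands in $F$ after one step. ∎

### 4.4 EM vs GD

It remains to find a point where $Z<1$ before an EM step and $Z>1$ after it.

**Theorem 4.2 (main theorem).** *Let $p^*$ be any distribution on $\{0,1\}^D$ with $\bar{\mathbf x}\in(0,1)^D$ and $\sigma_{ij}\neq0$ for some $i\ne j$. Then*
$$U=\{\boldsymbol\mu\in\Omega:\ Z(\boldsymbol\mu)<1<Z(M(\boldsymbol\mu))\}$$
*is open and nonempty. The region $\{0\}\times U\times\{\bar{\mathbf x}\}$ traps GD for $0<\alpha<\min_iS_i$, and EM escapes exponentially fast from every $\boldsymbol\mu\in U$.*

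*Proof.* The set $U$ is open by continuity. By Proposition 4.1 and Lemma 4.1, we only need to show that it is nonempty.

Say $\sigma_{12}\ne0$. For $|s|\le1$, the point $\boldsymbol\mu(s)=\bar{\mathbf x}+S_1\mathbf e_1+sS_2\mathbf e_2$ lies in $\Omega$, and
$$\gamma_{\boldsymbol\mu(s)}(\mathbf x)=(1+x_1-\bar x_1)\big(1+s(x_2-\bar x_2)\big).$$
Taking expectations gives
$$Z(\boldsymbol\mu(s))=1+s\sigma_{12},\qquad M(\boldsymbol\mu(0))_2=\mathbb E[x_2(1+x_1-\bar x_1)]=\bar x_2+\sigma_{12}.$$
Thus $\boldsymbol\mu(0)$ has $Z=1$ and is not a fixed point, so $Z(M(\boldsymbol\mu(0)))>1$ by Lemma 4.1. By continuity, $\boldsymbol\mu(s)\in U$ for all small $s$ with $s\sigma_{12}<0$. ∎

In [7, Theorem 4.7], $p^*$ is a mixture with $\pi_1^*\in(0,1)$ whose two means differ in every coordinate. Then $\sigma_{12}\ne0$ by (2.1), so that theorem follows. The condition $D\ge2$ is implicit there, since for $D=1$ we have $Z\equiv1$ and the weight never grows. Theorem 4.2 also covers finite samples, by taking $p^*$ to be the empirical distribution.

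## 5 RANDOM INITIALIZATION

We now make the assumptions of [7]: $D\ge2$, and $p^*$ is a mixture of two Bernoullis with $\pi_1^*\in(0,1)$ and means in $\Omega$ that differ in every coordinate. Replacing $x_i$ by $1-x_i$ where needed, we may assume $\boldsymbol\mu_1^*\succ\boldsymbol\mu_2^*$. We use the coordinates
$$\theta_i=\log\frac{\mu_i}{1-\mu_i}-\log\frac{\bar x_i}{1-\bar x_i},$$
and write $T$ for the map $M$ in these coordinates. The *positive regions* of [7] are $P=\{\boldsymbol\theta\succ0\}\cup\{\boldsymbol\theta\prec0\}$.

**Lemma 5.1 (gaps do not shrink).** *We have $T(\boldsymbol\theta)=\boldsymbol\theta+\mathbf h(\boldsymbol\theta)$, where $\mathbf h(0)=0$, $\partial_ih_i=0$, and $0<\partial_jh_i<1$ for $j\ne i$. Consequently,*
$$\boldsymbol\theta'\succeq\boldsymbol\theta\quad\Longrightarrow\quad T(\boldsymbol\theta')-T(\boldsymbol\theta)\succeq\boldsymbol\theta'-\boldsymbol\theta.\tag{5.1}$$
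*Moreover, $T(P)\subseteq P$, and $Z>1$ on $P$.*

*Proof.* Write $q=q_{\boldsymbol\mu}\propto p^*(\mathbf x)e^{\boldsymbol\theta^T\mathbf x}$. Computing the log-odds of $x_i$ under $q$ gives
$$h_i(\boldsymbol\theta)=\log\frac{\mathbb E[e^{\sum_{j\ne i}\theta_jx_j}\mid x_i=1]}{\mathbb E[e^{\sum_{j\ne i}\theta_jx_j}\mid x_i=0]}.$$
For $j\neq i$, it follows that
$$\partial_jh_i=q(x_j=1\mid x_i=1)-q(x_j=1\mid x_i=0).$$
This is less than $1$ because $q$ has full support, and it has the sign of $\operatorname{Cov}_q(x_i,x_j)$. Now $q$ is again a mixture of two Bernoullis, in which the log-odds of both true means are shifted by $\boldsymbol\theta$. Its means are therefore still strictly ordered, and the covariance is positive by (2.1).

Since $\mathbf h$ is nondecreasing, (5.1) holds. Comparison with the fixed point $0$ gives $T(P)\subseteq P$. Finally, the entries of $\nabla_{\boldsymbol\theta}\log Z=M(\boldsymbol\mu)-\boldsymbol\mu$ have the same signs as those of $\mathbf h$. So $Z$ increases strictly from $1$ along every ray from $0$ into $P$. ∎

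**Theorem 5.1.** *Let $D=2$, let $\boldsymbol\mu^{(0)}$ be uniform on $\Omega$, and put $\boldsymbol\theta^{(t)}=T^t(\boldsymbol\theta^{(0)})$. For $R>0$, let $A_{R,t}$ be the event that $\|\boldsymbol\theta^{(0)}\|_1\le R$ and $\boldsymbol\theta^{(t)}\notin P$. There is $r=r(R)\in(0,1)$ such that, for all $t$,*
$$\|\boldsymbol\theta^{(t)}\|_1\le Rr^t\ \text{ on }A_{R,t},\qquad \Pr(A_{R,t})\le Rr^t/2.$$
*Thus the iterates approach $P$ at a linear rate. With probability one they enter $P$, and EM escapes exponentially fast.*

*Proof.* Each $h_i$ is now a function of one variable. Let $1-r>0$ be the smallest value of $h_1'$ and $h_2'$ on $[-R,R]$. If $\|\boldsymbol\theta\|_1\le R$, the mean value theorem gives
$$T(\boldsymbol\theta)=(\theta_1+a_1\theta_2,\ \theta_2+a_2\theta_1),\qquad a_1,a_2\in[1-r,1).$$
If also $T(\boldsymbol\theta)\notin P$, its coordinates have nonpositive product, so
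$$\|T(\boldsymbol\theta)\|_1=|T(\boldsymbol\theta)_1-T(\boldsymbol\theta)_2|=|(1-a_2)\theta_1-(1-a_1)\theta_2|\le r\|\boldsymbol\theta\|_1.$$
Since $P$ is invariant, the first bound follows by induction.

Next, take two starting points in $A_{R,t}$ that differ only in $\theta_1$. By (5.1), their gap at time $0$ is at most their gap at time $t$, which is at most $2Rr^t$. Since $d\mu_i/d\theta_i\le1/4$, Fubini's theorem gives the second bound. Letting $t\to\infty$ and then $R\to\infty$ shows that almost every orbit enters $P$. There $Z>1$, and Lemma 4.1 applies. ∎

## 6 CONCLUSIONS

Near a one-cluster region, both algorithms shrink the small weight when $Z<1$. Under GD the weight reaches zero and the corresponding mean stops moving. Under EM the mean keeps moving, and every move increases $Z$. One correlated pair of features is enough to make $Z$ cross $1$, which proves the main theorem of [7].

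We have not revisited the results of [7] on GD for Gaussians or on the loss at one-cluster minima. Their conjecture for more than two components is not addressed here.

## A The exact EM update

This appendix removes the approximation (2.4) for Bernoulli components. Applying Pinsker's inequality to each coordinate in (4.1) gives
$$Z(M(\boldsymbol\mu))\ge Z(\boldsymbol\mu)\,e^{2\|M(\boldsymbol\mu)-\boldsymbol\mu\|_2^2}.\tag{A.1}$$
By continuity, this holds at every $\boldsymbol\mu\in[0,1]^D$ with $Z(\boldsymbol\mu)>0$.

**Proposition A.1.** *Suppose $\boldsymbol\mu\in\Omega$ and $Z(M^n(\boldsymbol\mu))>1$ for some $n$. There are $c,\eta,\delta>0$ and a neighborhood $N$ of $(0,\boldsymbol\mu,\bar{\mathbf x})$ with the following property. From any point of $N$ with $\pi_1>0$, the iteration (2.2) satisfies*
$$\pi_1^{(t)}\ge c(1+\eta)^t\pi_1^{(0)}$$
*until $\pi_1$ exceeds $\delta$, and it has no one-cluster accumulation point.*

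*Proof.* By Lemma 4.1 we may take $n\ge1$. Choose $\eta>0$ with $Z(M^n(\boldsymbol\mu))>1+2\eta$.

After any step of (2.2), we have $\pi_1\boldsymbol\mu_1+\pi_2\boldsymbol\mu_2=\bar{\mathbf x}$. Use this to eliminate $\boldsymbol\mu_2$. Then $Z_1$, the updated $\boldsymbol\mu_1$ and $\ell$ are smooth functions of $(\pi_1,\boldsymbol\mu_1)$ near the compact set $\{0\}\times\{\boldsymbol\mu_1\in[0,1]^D:Z\ge1\}$. At $\pi_1=0$ they equal $Z$, $M$ and $\ell_1:=-\mathbb E\log f_{\bar{\mathbf x}}$. There we also have $\partial\ell/\partial\pi_1=1-Z$, because $\nabla_{\boldsymbol\mu_2}\ell$ vanishes.

Write $\epsilon_t=\pi_1^{(t)}$ and $z_t=Z(\boldsymbol\mu_1^{(t)})$. By Taylor's theorem there are $C,\delta>0$ such that, whenever $t\ge1$, $\epsilon_t\le\delta$ and $z_t\ge1$,
$$\epsilon_{t+1}\ge(z_t-C\epsilon_t)\epsilon_t,\qquad z_{t+1}\ge z_t-C\epsilon_t,\qquad \ell^{(t)}\le\ell_1-(z_t-C\epsilon_t-1)\epsilon_t.\tag{A.2}$$
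Decrease $\delta$ so that $(C+C/\eta)\delta\le\eta$. By continuity, choose $N$ so that $\epsilon_0,\dots,\epsilon_n\le\delta$, $z_n\ge1+2\eta$, and the first $n$ factors $Z_1$ are bounded away from zero.

We claim that, from $t=n$ until the weight exceeds $\delta$,
$$z_t+C\epsilon_t/\eta\ge1+2\eta.$$
This holds at $t=n$. If it holds at $t$ and $\epsilon_t\le\delta$, then $z_t-C\epsilon_t\ge1+\eta$. So (A.2) gives $\epsilon_{t+1}\ge(1+\eta)\epsilon_t$, and hence
$$z_{t+1}+C\epsilon_{t+1}/\eta\ge z_t+C\epsilon_t/\eta.$$
This proves the claim and the exponential growth.

Finally, (A.2) gives $\ell^{(n)}\le\ell_1-\eta\epsilon_n<\ell_1$. EM never increases the loss [1], and $\ell$ is continuous with values in $[0,\infty]$. So every accumulation point has loss below $\ell_1$. Every one-cluster point has loss at least $\ell_1$, since $\bar{\mathbf x}$ minimizes $-\mathbb E\log f_{\boldsymbol\mu}$. ∎

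## B Any number of features

We keep the assumptions and notation of Section 5. The last step below, that an unordered set has measure zero, is a standard device for monotone dynamical systems [11].

**Theorem B.1.** *For every $D\ge2$, the orbit under $M$ of almost every $\boldsymbol\mu\in\Omega$ enters $P$. Hence EM escapes exponentially fast from almost every $\boldsymbol\mu$, and Proposition A.1 applies to almost every $\boldsymbol\mu$.*

*Proof.* We first write $M$ as an averaging rule. Let $y$ be the indicator of the first true component, and put
$$k_i=p^*(y=1\mid x_i=1)-p^*(y=1\mid x_i=0)\in(0,1),\qquad u_i=k_i(\mu_i-\bar x_i).$$
Since $p^*$ has full support, $Z>0$ on $[0,1]^D$. Reweighting the law of $(\mathbf x,y)$ by $\gamma_{\boldsymbol\mu}/Z(\boldsymbol\mu)$ exhibits $q_{\boldsymbol\mu}$ as a mixture of two Bernoullis. Write its first weight as $\pi_1^*+L$, where $L=L(\boldsymbol\mu)$. The $i$th coordinates of its two means depend only on $\mu_i$. Their difference $d_i$ lies in $(0,1)$ when $0<\mu_i<1$.

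Now reset every coordinate $\mu_j$ with $j\ne i$ to $\bar x_j$. The reweighting then depends only on $x_i$. It gives $x_i$ the mean $\mu_i$ and preserves the law of $y$ given $x_i$, so the first weight becomes $\pi_1^*+u_i$. Comparing the means of $x_i$ under these two mixtures gives $M(\boldsymbol\mu)_i-\mu_i=d_i(L-u_i)$. Thus $M$ acts by
$$u_i\leftarrow u_i+k_id_i(L-u_i).\tag{B.1}$$

Next we show that an orbit in $\Omega$ that never enters $P$ converges to $\bar{\mathbf x}$. Along such an orbit, the interval $I_t=[\min_iu_i^{(t)},\max_iu_i^{(t)}]$ always contains $0$.

The interval also contains $L$. Indeed, if $L>\max I_t$, then $\boldsymbol\theta^{(t+1)}-\boldsymbol\theta^{(t)}\succ0$ by (B.1). By (5.1), every later increment is at least as large, so the orbit enters $P$. The case $L<\min I_t$ is symmetric. It now follows from (B.1) that $I_{t+1}\subseteq I_t$.

Pass to a subsequence along which $\boldsymbol\mu^{(t)}\to\boldsymbol\nu\in[0,1]^D$, the maximum is attained at a fixed index $i$, and the minimum at a fixed index $j$. Along it, $u_i$ is nonnegative and nonincreasing, so $\bar x_i\le\nu_i<1$. Likewise $0<\nu_j\le\bar x_j$. Thus $d_i,d_j>0$ at $\boldsymbol\nu$.

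The full sequence $Z(\boldsymbol\mu^{(t)})$ is nondecreasing and bounded. So $Z(M(\boldsymbol\nu))=Z(\boldsymbol\nu)$, and $\boldsymbol\nu$ is a fixed point by (A.1). Then (B.1) forces $u_i=L=u_j$ at $\boldsymbol\nu$. The nested intervals $I_t$ therefore shrink to $\{0\}$, which means $\boldsymbol\theta^{(t)}\to0$.

By (5.1), two distinct ordered points cannot both have orbits tending to $0$. So each line parallel to the first axis contains at most one point whose orbit avoids $P$. These points form a relatively closed subset of $\Omega$, which has measure zero by Fubini's theorem. Lemmas 5.1 and 4.1 finish the proof. ∎

This gives the almost-sure convergence to the positive regions conjectured for two components in [7, Appendix B]. We do not claim that the exact EM iterates converge to the global optimum.
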